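# On Decentralized Detection with Information Sharing among Dependent Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kreidl, Tsitsiklis, and Zoumpoulis proved that, for conditionally i.i.d. observations, letting half of the sensors hear the messages of the other half leaves the Neyman-Pearson error exponent unchanged. We extend their theorem to dependent observations. The $n$ sensors lie on a line, and their observations are stationary under both hypotheses, with a finite divergence rate. The alternative satisfies a locality condition, which holds for hidden Markov models with positive transition probabilities and for Gaussian processes with a continuous positive spectral density. We allow $o(n)$ stages of consecutive sensors, each hearing all earlier stages, together with $o(n)$ further broadcast bits. We prove that this feedback yields no gain when the null process has a trivial tail $\sigma$-field. For a general stationary null, we give a multi-letter formula for the best exponent attainable with such feedback. It holds at all but countably many false alarm levels, and at all levels when the null is ergodic. Examples show that the no-gain theorem fails if the tail condition is dropped, if the amount of feedback is any positive fraction of $n$, or if the stages are interleaved.**

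## I. INTRODUCTION

We ask whether sensors that report short messages to a fusion center can detect better by listening to one another. Performance is measured by the Neyman-Pearson error exponent, as the number of sensors grows. For observations that are independent and identically distributed (i.i.d.) given the hypothesis, the answer is known to be negative under moment conditions. For dependent observations one might expect the opposite, because a message is then informative about other sensors even when the hypothesis is known. For a broad class of stationary models and a sublinear amount of feedback, we identify the kind of dependence that feedback can exploit and compute what it is worth.

### A. Background and Related Literature

The star architecture, in which sensors do not hear each other, goes back to Tenney and Sandell [1]. Its optimal exponent for i.i.d. observations was found by Tsitsiklis [2]. Shalaby and Papamarcou [3] showed that broadcasting $o(n)$ bits between two rounds of messages does not improve the exponent. Kreidl, Tsitsiklis, and Zoumpoulis [4, Theorem III.1] reached the same conclusion for the *daisy chain*, in which the second half of the sensors hears every message of the first half.

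The closest subsequent work is by Tay [5]. He allows each sensor to hear all of its predecessors and, under an exponential moment condition, removes the limit on the broadcast in [3]. Hayashi [6] shows that adaptive inputs do not improve the exponents for discriminating two memoryless channels. Kazemi, Pensia, and Jog [7] show that sequential interaction reduces the sample complexity by at most a constant factor. All of these results assume conditional independence.

With dependent observations, the design problem is NP-hard [8]. Error exponents have been studied for correlated Gaussian models [9], [10]. Villard and Bianchi [11] study them for stationary processes with forgetting properties, passed through a fixed quantizer. These works do not involve feedback, and we know of no earlier counterpart of [4] for dependent observations.

### B. Overview

Throughout, we assume stationarity, a finite divergence rate, and a locality condition on the alternative (Assumptions II.1 and II.2). Our architecture combines those of [3] and [4]. It has $o(n)$ stages of consecutive sensors, which speak in any fixed order, and an additional broadcast of $o(n)$ bits. We obtain three results.

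1. If the null process has a trivial tail, the optimal exponent equals that of the star (Theorem III.1). No rate of mixing is needed. The theorem of [4] is the case of two stages and i.i.d. observations.
2. For a general stationary null, the best exponent is determined by a star whose designer is told the tail $\sigma$-field (Theorem IV.1).
3. The tail condition, the sublinear amount of feedback, and the requirement that stages be consecutive cannot be dropped from the first result (Propositions IV.1 and IV.2). In particular, the sequential feedback theorem of [5] does not extend to Markov observations.

The proof in [4] conditions on the first stage and recognizes the second stage as a new copy of the star problem. This step fails under dependence. We show instead that the log-likelihood ratio of the messages is nearly additive over blocks of sensors, uniformly over the sensor rules. We then show that rules carrying little information about the observations cannot outperform rules that depend only on the tail.

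Several ideas are borrowed. The role of the tail is suggested by the ergodic theory of Pinsker [12] and of Rokhlin and Sinai [13], where it is identified with the zero-entropy part of a finite-valued process. Our locality condition is in the spirit of the decoupling conditions of statistical mechanics [14]. The product structure (3) below is the familiar rectangle property of communication protocols. The strategy in Section IV uses the Exp4 algorithm [15].

Section II sets up the model. Section III proves the no-gain theorem, Section IV treats the cases where feedback helps, and Section V lists open problems.

## II. PROBLEM FORMULATION

### A. Probabilistic Assumptions

Sensor $i\in\{1,\dots,n\}$ observes $X_i$, which takes values in a standard Borel space $\mathcal X$. We regard $(X_i)_{i\in\mathbb Z}$ as the coordinate process on $\mathcal X^{\mathbb Z}$, with shift $T$, and write $X_a^b=(X_a,\dots,X_b)$. Under hypothesis $H_j$, $j=0,1$, the process has law $\mathbf P_j$ and $X_1^n$ has law $P_{j,n}$. Let $\mu=P_{1,1}$.

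Expectations $\mathbf E$, entropies $H$, and mutual informations $I$ are taken under $H_0$. Logarithms are natural, and $D$ is the Kullback-Leibler divergence. We use the standard properties of these quantities [16] without comment.

**Assumption II.1.** *Both $\mathbf P_0$ and $\mathbf P_1$ are stationary, and $\sup_n D(P_{0,n}\|P_{1,n})/n<\infty$.*

A *cut* $t\in\{1,\dots,n-1\}$ separates sensor $t$ from sensor $t+1$. A set $S$ of cuts divides the sensors into intervals. Let $P_{j,n}^S$ be the product of the marginals of $P_{j,n}$ on these intervals, and let $N_p(S)=\{i\in\{1,\dots,n\}:\operatorname{dist}(i,S)\le p\}$. Our second assumption says that, under $H_1$, cutting changes the likelihood mainly near the cuts.

**Assumption II.2.** *There exist a measurable $w:\mathcal X\to[1,\infty)$ and $\lambda>0$ with the following properties.*

*(i) For every $n$, $\int\exp\big(\lambda\sum_{i=1}^n w(x_i)\big)\,dP_{1,n}\le e^n$.*

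*(ii) For every $\epsilon>0$ there is an integer $p\ge1$ such that, for all $n$ and $S$, the measures $P_{1,n}^S$ and $P_{1,n}$ are mutually absolutely continuous and, almost everywhere,*
$$\Big|\log\frac{dP^S_{1,n}}{dP_{1,n}}(x)\Big|\le\epsilon\sum_{i=1}^n w(x_i)+p\sum_{i\in N_p(S)}w(x_i).$$

**Proposition II.1.** *Assumption II.2 holds if, under $H_1$, the process is (a) i.i.d.; (b) a stationary finite-state hidden Markov process with positive transition probabilities and arbitrary emission laws; or (c) a real stationary Gaussian process with a continuous, strictly positive spectral density.*

*Proof:* In cases (a) and (b), take $w=1$ and $\lambda=1$. Case (a) is immediate. In case (b), let $a$ be the smallest transition probability. The stationary probabilities are also at least $a$, so each cut multiplies the probability of a state sequence by a factor in $[a,1/a]$. These bounds pass to the observations, and the left side in (ii) is at most $|S|\log(1/a)$.

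In case (c), center the process and take $w(x)=1+x^2$. The eigenvalues of all the covariance matrices lie in a fixed interval $[a,a']\subset(0,\infty)$, which gives (i) for small $\lambda$.

By the Weierstrass and Fejér-Riesz theorems, there is a Gaussian autoregression, of some order $p$, whose spectral density is within a factor $1+\delta$ of the given one. The covariance matrices of the two processes, with or without cuts, are within the same factor in the semidefinite order. Their log-densities therefore differ by at most $\frac\delta2(n+\|x\|^2/a)$. For small $\delta$, this is absorbed by the first term in (ii).

For the autoregression, write the density as a product of conditional densities from left to right. Cutting changes the $i$th factor only if there is a cut in $[i-p,i-1]$. The logarithm of that factor, before or after cutting, is bounded in absolute value by a constant times the sum of $w(x_j)$ over the sensors $j\in[i-p,i]$. All these sensors belong to $N_p(S)$. Summing and enlarging $p$ gives (ii). ∎

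The *tail $\sigma$-field* is $\mathcal T=\bigcap_b\sigma(X_{-\infty}^{-b})$. We call it *trivial* if each of its events has $\mathbf P_0$-probability zero or one. This holds for strongly mixing processes in Rosenblatt's sense. By Kolmogorov's zero-one law, it also holds for causal functions of an i.i.d. sequence.

For example, a stationary Gaussian null with a log-integrable spectral density is a causal moving average, so it has a trivial tail even if it has long-range dependence. Its one-step prediction error is positive, so the formula for Gaussian divergence gives Assumption II.1 against every alternative of type (c).

### B. The Star Architecture

Fix an integer $K\ge2$, and let $\Gamma$ be the set of measurable maps from $\mathcal X$ to $\{1,\dots,K\}$. In the star, sensor $i$ sends $Y_i=\gamma_i(X_i)$ for a fixed $\gamma_i\in\Gamma$. The fusion center chooses a hypothesis as a function of $Y=(Y_1,\dots,Y_n)$.

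For $\gamma\in\Gamma^k$ and $x\in\mathcal X^k$, write $\gamma(x)=(\gamma_1(x_1),\dots,\gamma_k(x_k))$, and define
$$\ell(\gamma,x)=\log\frac{\mathbf P_0(\gamma(X_1^k)=\gamma(x))}{\mathbf P_1(\gamma(X_1^k)=\gamma(x))},\qquad D_k=\sup_{\gamma\in\Gamma^k}\mathbf E\,\ell(\gamma,X_1^k).\tag{1}$$
We set $\ell=0$ when the numerator vanishes. For fixed $\gamma$, the function $\ell(\gamma,\cdot)$ takes finitely many real values. Also, $D_k\le D(P_{0,k}\|P_{1,k})<\infty$.

### C. The Generalized Daisy Chain Architecture

Partition the sensors into intervals $B_1,\dots,B_r$, called *stages*. They are numbered in the order in which they speak, which need not be from left to right. Let $U_s$ be the vector of messages of $B_1\cup\dots\cup B_{s-1}$. The fusion center may also broadcast a summary $W$, with values in a finite set $\mathcal W$. The messages, in $\{1,\dots,K\}$, satisfy
$$Y_i=\delta_i(X_i,U_s,W)\quad(i\in B_s),\qquad W=\omega(Y),\tag{2}$$
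with measurable $\delta_i$. We require that (2) have exactly one solution for each observation vector. This is automatic for a causal protocol, even if the messages and $W$ are sent in several installments.

A *strategy* is a choice of the stages, the maps $\delta_i$, and $\omega$. Its *load* is
$$\kappa=r+\log|\mathcal W|.$$
The strategies of load 1 are the stars, and the daisy chain of [4] has load 2. The two-round architecture of [3], with one bit per round, has $K=4$, $r=1$, and load $o(n)$.

Let $\beta_n(\alpha,\kappa)$ be the infimum of $\mathbf P_1(\text{decide }H_0)$ over strategies of load at most $\kappa$ and fusion rules with $\mathbf P_0(\text{decide }H_1)\le\alpha$. Set
$$Q_n(\alpha,\kappa)=\frac1n\log\beta_n(\alpha,\kappa).$$

The rule $\gamma_i=\delta_i(\cdot,U_s,W)$ used by sensor $i$ is now a finite-valued random element of $\Gamma$, determined by $Y$. Let $A_i=\gamma_i^{-1}(Y_i)$ and $A=A(Y)=A_1\times\dots\times A_n$. Since the solution of (2) is unique,
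$$\{Y=y\}=\{X_1^n\in A(y)\}.\tag{3}$$
The log-likelihood ratio of the messages is therefore
$$L=\log\frac{P_{0,n}(A)}{P_{1,n}(A)}.$$
By a change of measure, every fusion rule with false alarm probability at most $\alpha$ satisfies, for all $c$,
$$\mathbf P_1(\text{decide }H_0)\ge e^{-nc}\big(\mathbf P_0(L\le nc)-\alpha\big).\tag{4}$$
In the other direction, the rule that decides $H_0$ exactly when $L\ge nc$ satisfies
$$\mathbf P_1(\text{decide }H_0)\le e^{-nc}.\tag{5}$$

## III. NO GAIN FROM FEEDBACK

**Theorem III.1.** *Suppose that Assumptions II.1 and II.2 hold and that $\mathcal T$ is trivial. Then $d^*=\lim_k D_k/k$ exists. For every $\alpha\in(0,1)$ and every sequence $\kappa_n\ge1$ with $\kappa_n=o(n)$,*
$$\lim_{n\to\infty}Q_n(\alpha,\kappa_n)=\lim_{n\to\infty}Q_n(\alpha,1)=-d^*.$$

The proof occupies this section. Both assumptions are in force throughout, but triviality of $\mathcal T$ is used only in the last step. Constants may depend on the model and on $K$, but never on $n$ or the strategy.

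### A. Cutting the Log-Likelihood Ratio

We first transfer Assumption II.2 from densities to product sets. This needs an argument when $w$ is unbounded, because conditioning on a product set may make $w$ large near the cuts.

**Lemma III.1.** *For every $\epsilon>0$ there is an integer $q$ with the following property. For all $n$, all $S$, and all $A=\prod_iA_i$ with $v_i:=1-\log\mu(A_i)<\infty$,*
$$\Big|\log\frac{P_{1,n}^S(A)}{P_{1,n}(A)}\Big|\le\epsilon\sum_{i=1}^nv_i+q\sum_{i\in N_q(S)}v_i.$$

*Proof:* Assume $S\ne\emptyset$, and write $P^S=P^S_{1,n}$ and $V=\sum_iv_i$. We use two standard facts. First, $-\log P(A)\le D(R\|P)$ whenever $R(A)=1$, with equality for $R=P(\cdot\mid A)$. The second is the Donsker-Varadhan inequality
$$\int\psi\,dR\le D(R\|P)+\log\int e^\psi\,dP.\tag{6}$$

Assumption II.2(i) remains true after cutting. Applying (ii) within each interval of a set $S_1$ of cuts, we get, for any further set $S'$,
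$$\big|D(R\|P^{S_1\cup S'})-D(R\|P^{S_1})\big|\le\epsilon\sum_i\int w(x_i)\,dR+p\sum_{i\in N_p(S')}\int w(x_i)\,dR,\tag{7}$$
whenever the right side and one of the divergences are finite.

Let $(S_1,S_2)$ be either $(\emptyset,S)$ or $(S,\emptyset)$. Put $\phi=-\log P^{S_1}(A)$ and $\mu_i=\mu(\cdot\mid A_i)$. By (6), $\int w\,d\mu_i\le v_i/\lambda$. Using (7) with $\epsilon=1$ and all possible cuts, we obtain
$$\phi\le D\big(\textstyle\bigotimes_i\mu_i\,\big\|\,P^{S_1}\big)\le c_0V$$
for a constant $c_0$. Now let $R=P^{S_1}(\cdot\mid A)$ and $w_i=\int w(x_i)\,dR$. By (6),
$$\sum_iw_i\le(\phi+n)/\lambda\le c_1V,$$
where $c_1$ does not depend on $\epsilon$.

Fix $\epsilon$, the corresponding $p$, and an integer $m\ge p(2p+3)/\epsilon$. Each sensor belongs to at most $2p+3$ of the sets
$$\Delta_u=\{i:|\operatorname{dist}(i,S)-u|\le p+1\},\qquad u=1,\dots,m.$$
We can therefore choose $u$ with $p\sum_{i\in\Delta_u}w_i\le\epsilon c_1V$.

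Let $N=N_u(S)$. Let $S'$ consist of the cuts with exactly one adjacent sensor in $N$, and let $S''$ consist of those with at least one. Then $S\subset S''$, $N_p(S')\subset\Delta_u$, and $N_p(S'')\subset N\cup\Delta_u$.

Let $R'$ be the product of the marginal of $R$ on $N^c$ and the measures $\mu_i$, $i\in N$. Then $R'(A)=1$. The measures $P^{S_1\cup S'}$ and $P^{S''}$ have the same marginal on $N^c$, and $P^{S''}$ is the product of that marginal with copies of $\mu$. Data processing and (7) give
$$D(R'\|P^{S''})\le D(R\|P^{S_1\cup S'})+\sum_{i\in N}v_i\le\phi+2\epsilon c_1V+\sum_{i\in N}v_i.$$
A second use of (7) gives
$$-\log P^{S_2}(A)\le D(R'\|P^{S_2})\le\phi+4\epsilon c_1V+\Big(1+\frac{\epsilon+p}{\lambda}\Big)\sum_{i\in N_m(S)}v_i.$$
Taking both choices of $(S_1,S_2)$ and rescaling $\epsilon$ completes the proof. ∎

Next, we bound the information that the rules of a stage carry about its observations. Let $I_m=I(X_1^m;X_{-\infty}^0)$ and $J=I_1$. Given a strategy, an event $F$, and a sensor $i$ in the stage $B=\{s+1,\dots,s'\}$, define
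$$a_i=I(\gamma_B,1_F;X_i\mid X_{s+1}^{i-1}),\qquad\gamma_B=(\gamma_j)_{j\in B}.$$

**Lemma III.2.** *We have $I_m<\infty$ and $I_m=o(m)$. For every $\epsilon>0$ there is a constant $C$ such that, for all $n$, $S$, strategies, and events $F$,*
$$D(P_{0,n}\|P_{0,n}^S)\le\epsilon n+C(|S|+1),\qquad\sum_{i=1}^na_i\le\epsilon n+C\kappa.$$

*Proof:* By (6), $\mathbf E\,w(X_1)<\infty$. Assumption II.1, together with Assumption II.2(ii) for all possible cuts, then gives $D(P_{0,n}\|\mu^n)=O(n)$. This divergence equals $nD(P_{0,1}\|\mu)+\sum_{i\le n}J_i$, where $J_i=I(X_i;X_1^{i-1})$ increases to $J$. Hence $J<\infty$, and the chain rule gives $I_m=\sum_{i\le m}(J-J_i)=o(m)$.

In particular, $I_m\le\epsilon m+C$ for a suitable $C$. The divergence $D(P_{0,n}\|P^S_{0,n})$ is the sum, over the intervals of $S$, of the information between an interval and the sensors to its left. An interval of length $m$ contributes at most $I_m$, which proves the first inequality.

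Let $Z_s$ be the vector of observations in $B_1\cup\dots\cup B_{s-1}$. By induction in (2), $\gamma_{B_s}$ is a function of $(Z_s,W)$. Therefore
$$\sum_{i\in B_s}a_i=I(\gamma_{B_s},1_F;X_{B_s})\le I(Z_s;X_{B_s})+I(W,1_F;X_{B_s}\mid Z_s).$$
The first terms sum to $D(P_{0,n}\|P_{0,n}^{S_0})$, where $S_0$ is the set of the $r-1$ stage boundaries. The second terms sum to at most $\log(2|\mathcal W|)$. Enlarging $C$ gives the second inequality. ∎

Define $L^S=\log\big(P^S_{0,n}(A)/P^S_{1,n}(A)\big)$. This is the sum of $\ell(\gamma_B,X_B)$ over the intervals $B$ of $S$.

**Lemma III.3.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $n$, $S$, and strategies,*
$$\mathbf E|L-L^S|\le\epsilon n+C_\epsilon(|S|+\kappa).$$

*Proof:* By (3), $\log\big(P_{0,n}(A)/P^S_{0,n}(A)\big)$ is a log-likelihood ratio for $Y$. Its mean is at most $D(P_{0,n}\|P^S_{0,n})$, and its negative part has mean at most 1. Lemma III.2 thus bounds its absolute mean as required.

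For the corresponding ratio under $H_1$, apply data processing to the law of $(\gamma_i,X_i)$ and to the product of the law of $\gamma_i$ with $\mu$, under the map $(\gamma,x)\mapsto(\gamma,\gamma(x))$. This yields
$$\mathbf E[-\log\mu(A_i)]-H(Y_i\mid\gamma_i)\le I(\gamma_i;X_i)+D(P_{0,1}\|\mu).$$
Here $H(Y_i\mid\gamma_i)\le\log K$ and $I(\gamma_i;X_i)\le J+a_i$, for any choice of $F$. Hence $\mathbf E\,v_i\le c+a_i$ for a constant $c$. By Lemma III.1,
$$\mathbf E\Big|\log\frac{P^S_{1,n}(A)}{P_{1,n}(A)}\Big|\le c\epsilon n+cq(2q+1)|S|+(\epsilon+q)\sum_ia_i.$$
Apply Lemma III.2 with $\epsilon/(\epsilon+q)$ in place of $\epsilon$, and rescale $\epsilon$. ∎

We set $\epsilon_k=\inf_{\epsilon>0}(\epsilon+2C_\epsilon/k)$, so that $\epsilon_k\to0$.

### B. A Single Block

Define
$$G_k=\operatorname*{ess\,sup}_{\gamma\in\Gamma^k}\mathbf E[\ell(\gamma,X_1^k)\mid\mathcal T].$$
Constant rules show that $G_k\ge0$. An essential supremum is the supremum of a countable subfamily, so monotone convergence gives
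$$\mathbf E\,G_k=\sup_\Theta\mathbf E\,\ell(\Theta,X_1^k),\tag{8}$$
where $\Theta$ ranges over the finite-valued, $\mathcal T$-measurable random elements of $\Gamma^k$.

**Lemma III.4.** *Fix $k$ and $\eta>0$. The variable $G_k$ is integrable. There exist integers $1\le b\le b'$ and a constant $C$ such that the following hold for every finite-valued random element $\Theta$ of $\Gamma^k$ and every event $F$.*

*(a) For every subvector $Z$ of $X_{-\infty}^0$,*
$$\mathbf E|\ell(\Theta,X_1^k)|\le C+2I(\Theta;X_1^k\mid Z).$$

*(b) For every $m\ge b'$,*
$$\mathbf E\big[1_F\,(\ell(\Theta,X_1^k)-G_k)\big]\le\eta+C\,I(\Theta,1_F;X_1^k\mid X_{-m}^{-b}).$$

*Proof:* Write $X=X_1^k$. Let $f_{j,Z}$ be the density of the $H_0$-law of $(Z,X)$ with respect to the product of the $H_0$-law of $Z$ and $P_{j,k}$. Write $f_j$ for this density when $Z=X_{-\infty}^0$. These densities exist and $\log f_j$ is integrable, because the divergences for $j=0,1$ are $I_k$ and $I_k+D(P_{0,k}\|P_{1,k})$.

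We first show that, for a function $u(M)$ that tends to zero as $M\to\infty$ and does not depend on $\Theta$ or $Z$,
$$\mathbf E\big(|\ell(\Theta,X)|-M\big)^+\le u(M)+2I(\Theta;X\mid Z).\tag{9}$$

Compare the law of $(Z,\Theta,X)$ with the product of the law of $(Z,\Theta)$ and $P_{j,k}$. The log-likelihood ratio is $\iota+\log f_{j,Z}$, where $\iota$ is the conditional information density of $\Theta$ and $X$ given $Z$. Since $z(\log z-1)^+\le z\log z-z+1$, we have $\mathbf E(\iota-1)^+\le I(\Theta;X\mid Z)$.

Let $\Lambda_j$ be the log-likelihood ratio of the images of these two laws under $(z,\gamma,x)\mapsto(\gamma,\gamma(x))$. Then $\ell(\Theta,X)=\Lambda_1-\Lambda_0$. For $a\ge0$, the function $z(\log z-a)^+$ is convex. Two uses of Jensen's inequality therefore give
$$\mathbf E(\Lambda_j-a-1)^+\le\mathbf E(\iota+\log f_{j,Z}-a-1)^+\le I(\Theta;X\mid Z)+\mathbf E(\log f_j-a)^+.$$
Moreover, $\mathbf P_0(\Lambda_j<-t)\le e^{-t}$, so $\mathbf E(-\Lambda_j-a)^+\le e^{-a}$. Taking $M=2(a+1)$ proves (9).

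Part (a) follows from (9). If $\Theta$ is $\mathcal T$-measurable and $Z=X_{-\infty}^0$, the information term vanishes. Thus (8) shows that $G_k$ is integrable. The same reasoning shows that
$$R_M=\operatorname*{ess\,sup}_\gamma\mathbf E\big[(|\ell(\gamma,X)|-M)^+\mid\mathcal T\big]\quad\text{satisfies}\quad\mathbf E\,R_M\le u(M).$$

For part (b), fix $M$ with $2u(M)\le\eta/3$, and let $\ell^M$ be $\ell$ truncated to $[-M,M]$. Take $Z=X_{-m}^{-b}$. Under the product measure, $f_{0,Z}$ is the conditional expectation of $f_0$ given $(Z,X)$. By the forward and reverse martingale theorems, it converges in $L^1$ to some $f_*$ as first $m\to\infty$ and then $b\to\infty$.

Let $\rho=\int|f_{0,Z}-f_*|\,dP_{0,k}$. Choose $b\le b'$ so that $M\,\mathbf E\rho\le\eta/3$ for all $m\ge b'$. For bounded $\psi$, we have $\mathbf E[\psi(X)\mid Z]=\int\psi f_{0,Z}\,dP_{0,k}$, and in the limit $\mathbf E[\psi(X)\mid\mathcal T]=\int\psi f_*\,dP_{0,k}$. Hence, for each fixed $\gamma$, almost surely,
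$$\Psi(\gamma):=\mathbf E[\ell^M(\gamma,X)\mid Z]\le G_k+R_M+M\rho.$$

Finally, let $\tau=I(\Theta,1_F;X\mid Z)$. Pinsker's inequality compares the true law with the law under which $X$ is conditionally independent of $(\Theta,1_F)$ given $Z$. It gives
$$\mathbf E[1_F\,\ell^M(\Theta,X)]\le\mathbf E[1_F\,\Psi(\Theta)]+M\sqrt{2\tau}.$$
Combining the last two displays with (9), we obtain
$$\mathbf E\big[1_F(\ell(\Theta,X)-G_k)\big]\le\frac{2\eta}3+2\tau+M\sqrt{2\tau}\le\eta+\Big(2+\frac{3M^2}{2\eta}\Big)\tau.\qquad∎$$

### C. Completion of the Proof

Let $\mathcal I$ be the $\sigma$-field of shift-invariant events, and let
$$d_k=\frac1k\,\mathbf E[G_k\mid\mathcal I].\tag{10}$$

**Proposition III.1.** *For every $k$ and every sequence of strategies with load $o(n)$,*
$$\limsup_{n\to\infty}\mathbf E\,(L/n-d_k)^+\le\epsilon_k.$$

*Proof:* Let $F=\{L>nd_k\}$, and define the $a_i$ with this event. By Lemma III.2, $\sum_ia_i=o(n)$. Call $\{t+1,\dots,t+k\}$ a *window* if it lies within a single stage, and write $\ell_t=\ell((\gamma_{t+1},\dots,\gamma_{t+k}),X_{t+1}^{t+k})$.

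For each $j\in\{0,\dots,k-1\}$, cut at the stage boundaries and at all $t\equiv j\pmod k$. By Lemma III.3, the resulting set $S$ satisfies $\mathbf E|L-L^S|\le\epsilon_kn+o(n)$.

The intervals of $S$ are the windows with $t\equiv j$, together with at most $2r$ shorter intervals. Apply Lemma III.4(a) to each shorter interval, conditioning on the observations to its left in the same stage. Their total absolute contribution has mean at most $O(r)+2\sum_ia_i=o(n)$. Averaging over $j$ gives
$$\mathbf E[1_FL]\le\frac1k\sum_{\text{windows}}\mathbf E[1_F\,\ell_t]+\epsilon_kn+o(n).$$

Fix $\eta>0$, and take $b,b',C$ from Lemma III.4. Consider the windows of a stage $\{s+1,\dots,s'\}$. Over all stages, there are $O(r)$ windows with $t-s\le b'$, and by part (a) they contribute at most $O(r)+2k\sum_ia_i=o(n)$. For every other window, apply part (b), shifted by $t$ and conditioned on $X_{s+1}^{t-b}$. By the chain rule,
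$$\mathbf E[1_F\,\ell_t]\le\mathbf E[1_F\,(G_k\circ T^t)]+\eta+C\sum_{i=t-b+1}^{t+k}a_i.$$
Each $a_i$ appears at most $k+b$ times. Since $G_k\ge0$, we conclude that
$$\frac1n\mathbf E[1_FL]\le\mathbf E\Big[1_F\,\frac1{nk}\sum_{t=0}^{n-1}G_k\circ T^t\Big]+\eta+\epsilon_k+o(1).$$
By the $L^1$ ergodic theorem, the expectation on the right is $\mathbf E[1_Fd_k]+o(1)$, uniformly in $F$. Since $\mathbf E[1_F(L/n-d_k)]=\mathbf E(L/n-d_k)^+$ and $\eta$ is arbitrary, the claim follows. ∎

*Proof of Theorem III.1:* When $\mathcal T$ is trivial, $d_k=D_k/k$ almost surely. For each $n$, choose a star with $\mathbf E L\ge D_n-1$. Proposition III.1 gives $\limsup_nD_n/n\le D_k/k+\epsilon_k$ for every $k$, so the limit $d^*$ exists.

Letting $k\to\infty$ in the proposition shows that $\mathbf E(L/n-d^*)^+\to0$ for every sequence of strategies with load $o(n)$. Using (4) with $c>d^*$, we obtain $\liminf_nQ_n(\alpha,\kappa_n)\ge-d^*$.

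For the chosen stars we also have $\mathbf EL/n\to d^*$, so $L/n\to d^*$ in $L^1$. Using (5) with $c<d^*$, we obtain $\limsup_nQ_n(\alpha,1)\le-d^*$. The inequality $Q_n(\alpha,\kappa_n)\le Q_n(\alpha,1)$ completes the proof. ∎

For i.i.d. observations the tail is trivial and $D_k=kD_1$. Assumption II.1 then follows from the second moment condition of [4], so we recover the theorem of [4]. The standard Borel requirement costs nothing there. A sequence of strategies uses only countably many rules, and $X_i$ can be replaced by the sequence of their values.

## IV. WHEN FEEDBACK HELPS

### A. The Optimal Exponent for a General Tail

We now drop the condition on $\mathcal T$. The variable $G_k$ is the best expected log-likelihood ratio of $k$ sensors whose rules are chosen with knowledge of the tail. The next theorem shows that sublinear feedback is worth exactly this knowledge.

**Theorem IV.1.** *Under Assumptions II.1 and II.2, the variables $d_k$ in (10) converge in $L^1(\mathbf P_0)$ to a limit $d$. Suppose that $\alpha\in(0,1)$ and $c_\alpha$ satisfy*
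$$\mathbf P_0(d\le c_\alpha-\epsilon)<\alpha<\mathbf P_0(d<c_\alpha+\epsilon)\quad\text{for all }\epsilon>0.\tag{11}$$

*(a) For every sequence $\kappa_n\ge1$ with $\kappa_n=o(n)$, we have $\liminf_nQ_n(\alpha,\kappa_n)\ge-c_\alpha$.*

*(b) There is a sequence $r_n=o(n)$, independent of $\alpha$, such that $\lim_nQ_n(\alpha,r_n)=-c_\alpha$. This exponent is attained by stages that speak from left to right, with no summary $W$.*

A number $c_\alpha$ satisfying (11) exists for all but countably many $\alpha$. If $\mathbf P_0$ is ergodic, then $d$ is constant, and (11) holds for every $\alpha$ with $c_\alpha=\lim_k\mathbf E\,G_k/k$.

*Proof:* Fix $k$ and a finite-valued, $\mathcal T$-measurable $\Theta\in\Gamma^k$. Let $N=\lfloor n/k\rfloor$ and $\Theta_j=\Theta\circ T^{jk}$.

*Step 1: The sequence $(\Theta_j)$ has zero entropy rate.* Each $\Theta_j$ is $\mathcal T$-measurable, and hence a function of $X_{-\infty}^0$. Therefore
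$$h_N:=H(\Theta_0,\dots,\Theta_{N-1})\le I_{Nk}+\sum_{j=0}^{N-1}H(\Theta_j\mid X_1^{jk}).$$
The $j$th summand equals $H(\Theta\mid X_{1-jk}^0)$, which tends to zero. With Lemma III.2, this gives $h_N=o(N)$.

Let $\mathcal A_N$ be the set of values of $(\Theta_0,\dots,\Theta_{N-1})$ that have probability at least $\exp(-\sqrt{N(h_N+1)})$. This set has at most $e^{o(N)}$ elements. By Markov's inequality, its probability tends to one.

*Step 2: Feedback does as well as $\Theta$.* We use the following guarantee for Exp4 [15, Theorem 7.1]. Consider $N$ rounds, $m$ actions, and an arbitrary fixed table of rewards in $[0,1]$. Consider also $m'$ experts, one of which always recommends the uniform distribution on actions. For each $\eta\in(0,1]$, Exp4 sees only the rewards of the actions it chooses, and its expected total reward falls short of that of the best expert by at most
$$(e-1)\eta N+\frac{m\log m'}{\eta}.$$

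Use $N$ stages of length $k$, from left to right, and let any leftover sensors form a last stage with constant messages. The actions are the values of $\Theta$. The reward of action $\gamma$ in round $j$ is $\ell(\gamma,X_{jk+1}^{jk+k})$. These rewards are bounded, so they can be rescaled to $[0,1]$. The table is fixed once the observations are given, and the reward of the chosen action can be computed from the messages.

Take as experts the uniform one and the sequences in $\mathcal A_N$. Letting $\eta\to0$ slowly makes the shortfall $o(N)$. By Step 1, the expected total reward is at least $N\,\mathbf E\ell(\Theta,X_1^k)-o(N)$. Some value of the algorithm's independent random seed does at least this well, and fixing that value gives a deterministic strategy.

The total reward is $L^S$, where $S$ is the set of stage boundaries. Since $|S|+\kappa\le2n/k+1$, Lemma III.3 gives
$$\liminf_{n\to\infty}\frac{\mathbf EL}n\ge\frac1k\mathbf E\,\ell(\Theta,X_1^k)-\epsilon_k.$$
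By (8), the right side can be made arbitrarily close to $\mathbf Ed_k-\epsilon_k$.

*Step 3: Passing to the limit.* Let $\bar d=\limsup_k\mathbf Ed_k$. Let $k$ increase sufficiently slowly with $n$, along a subsequence that attains this upper limit. Step 2 then yields strategies with $r_n=o(n)$ stages and $\liminf_n\mathbf EL/n\ge\bar d$.

By Proposition III.1, $\bar d\le\mathbf Ed_k+\epsilon_k$ for every $k$. Hence $\bar d$ is finite and $\mathbf Ed_k\to\bar d$. Using $|z|=2z^+-z$, we obtain
$$\limsup_{n\to\infty}\mathbf E|L/n-d_k|\le2\epsilon_k+\mathbf Ed_k-\bar d,$$
and the right side tends to zero. Thus $(d_k)$ is a Cauchy sequence in $L^1$, and for these strategies $L/n$ converges in $L^1$ to its limit $d$.

For any sequence of strategies with load $o(n)$, Proposition III.1 now gives $\mathbf E(L/n-d)^+\to0$. If $c>c_\alpha$, then $\liminf_n\mathbf P_0(L\le nc)\ge\mathbf P_0(d<c)>\alpha$, and (4) proves (a). For the constructed strategies and $c<c_\alpha$, we have $\limsup_n\mathbf P_0(L<nc)\le\mathbf P_0(d\le c)<\alpha$, and (5) proves (b). ∎

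### B. Sharpness of Theorem III.1

In this subsection $K=2$, the set $\mathcal X$ is finite, and the observations are i.i.d. and uniform under $H_1$. Both assumptions then hold for every stationary null.

Let $\Sigma=-\sum_i\log\mu(A_i)$, so that $L\le\Sigma$ and $\Sigma\ge0$. If every star satisfies $\mathbf E\Sigma\le nv$, then Markov's inequality and (4) give
$$\liminf_{n\to\infty}Q_n(\alpha,1)\ge-\frac v{1-\alpha}.\tag{12}$$

Ergodicity cannot replace the tail condition, even for the original daisy chain. Let $\mathcal X=\mathbb Z/M\mathbb Z$, and under $H_0$ let $X_i=X_0+i$ with $X_0$ uniform. A star has $\mathbf E\Sigma=\sum_iH(Y_i)\le n\log2$. In the daisy chain, let the first half report whether $X_i=0$. Under $H_0$, this reveals $X_0$ once $n\ge2M$. Let the second half report whether $X_i$ has the predicted value, and decide $H_0$ if all of them agree. There are no false alarms, and the miss probability is $M^{-n/2}$. By (12), the ratio of the two exponents is unbounded as $M$ grows.

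In fact, every nontrivial tail of a finite-valued process can be exploited. A *stationary coding* of a process $(Z_i)$ is a process of the form $X_i=\varphi((Z_{i+j})_{j\in\mathbb Z})$, with $\varphi$ measurable.

**Proposition IV.1.** *Let $\mathcal X=\{0,1,2\}$. Every finite-valued stationary process with a nontrivial tail has a binary stationary coding with the following property. When it is used as the null, some sequence $r_n=o(n)$ satisfies*
$$\lim_nQ_n(\alpha,r_n)=-\log3<\liminf_nQ_n(\alpha,1)$$
*for all sufficiently small $\alpha>0$.*

*Proof:* Choose a tail event $F$ of probability $\theta\in(0,1/2]$, and let $X_i=1_F\circ T^i$. The argument of Step 1, applied to the original process with $k=1$, shows that $H(X_1^n)=o(n)$. Thus $H(X_1\mid X_{-\infty}^0)=0$. Iterating, every $X_i$ is measurable with respect to the tail of the coded process, up to null sets.

In (8), we may therefore give sensor $i$ the rule that isolates the value $X_i$ from the other two letters. Hence $\mathbf EG_k\ge k\log3-H(X_1^k)$. Since $\ell\le k\log3$, it follows that $d=\log3$ almost surely, and Theorem IV.1 gives the equality.

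A fixed binary rule cannot isolate both 0 and 1. Every star therefore has $\mathbf E\Sigma\le n(\log3-\theta\log2)$. By (12), the strict inequality holds whenever $\alpha<\theta\log2/\log3$. ∎

Conversely, the Rokhlin-Sinai theorem [13] implies that every finite-valued stationary coding of a finite-valued stationary process with a trivial tail again has a trivial tail. Theorem III.1 applies to all such codings. Thus, among finite-valued stationary processes, those with a trivial tail are exactly those for which no finite-valued coding benefits from sublinear feedback.

The restrictions on the architecture are also needed.

**Proposition IV.2.** *Let $\mathcal X=\{0,1,2\}$. Under $H_0$, let $(X_i)$ be the stationary Markov chain on $\{0,1\}$ that changes state with probability $0.1$. For every $\alpha\in(0,1)$ and every $c>0$,*
$$\limsup_nQ_n(\alpha,cn)<\lim_nQ_n(\alpha,1).$$
*The gain can be obtained with stages alone or with a summary alone. There is also a strict gain with two interleaved stages, consisting of the odd and the even sensors.*

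*Proof:* The tail is trivial. The entropy rate is $h=-0.1\log0.1-0.9\log0.9$, which is less than $\frac12\log2$.

Consider a star, and let $B$ be the set of sensors whose rules separate 0 from 1. For $i\in B$, we have $\mathbf E[-\log\mu(A_i)]=\log\frac32+\frac12\log2$. For the other sensors this expectation is at most $\log\frac32$. Also, $H(Y)=H(X_B)\ge|B|h$. Therefore
$$\mathbf EL=\mathbf E\Sigma-H(Y)\le n\log\tfrac32+|B|\big(\tfrac12\log2-h\big).$$
The bound is largest when $B$ contains all sensors, and it is then attained up to a constant. By Theorem III.1, the star exponent is $-d^*$, where $d^*=\log\frac32+\frac12\log2-h$.

Now let each sensor guess a value in $\{0,1\}$ and report whether its guess is correct. Under $H_0$, the guess and the message reveal the observation. If $N$ guesses are correct, then
$$L=\log P_{0,n}(\{X_1^n\})+n\log\tfrac32+N\log2.$$

Divide the line into segments of length $m$. The first segment guesses 0, and each later segment guesses the last observation of the preceding one. Its $j$th guess is correct with probability $(1+0.8^j)/2$. The state changes are i.i.d., so the law of large numbers gives
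$$\frac Ln\to d^*+\frac{\log2}{2m}\sum_{j=1}^m0.8^j>d^*$$
in probability. By (5), the exponent improves strictly.

This strategy uses $\lceil n/m\rceil$ stages. Alternatively, it can use one stage and a summary that lists the decoded last observations of the complete segments, which takes at most $n/m$ bits. In either case, the load is eventually below $cn$ if $m>1/c$.

For interleaved stages, let the odd sensors guess 0, and let each even sensor guess the observation of its left neighbor. Then $L/n\to d^*+0.2\log2$ in probability, and (5) applies again. ∎

## V. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

Under Assumptions II.1 and II.2, the conclusion of [4] requires only a trivial tail under the null, and it persists for every sublinear load. When the tail is nontrivial, sublinear feedback lets the sensors adapt to it and gives no further improvement in the exponent. Short-range dependence can also be exploited, as in Proposition IV.2, but that example uses linear load or interleaved stages.

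Several questions remain open. Theorem IV.1 optimizes over all sublinear loads. For a nontrivial tail and a fixed number of stages it gives only a bound, and the exact exponent should depend on how well one stage can predict the next. Our formulas are also limits over the block length, and we have not addressed their computation.

Assumption II.2 is sufficient, but we do not know how far it can be weakened. It excludes, for example, Markov alternatives with forbidden transitions. Finally, it would be useful to have analogous results for sensors in the plane, and for the Bayesian criterion, where atypical behavior under both hypotheses matters.
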